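# Spurious solutions of semi-Lagrangian schemes with a first order policy update in heterogeneous agent models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the semi-Lagrangian scheme of Camilli, Tang and Zhou for Aiyagari–Bewley–Huggett models with two income states. Their convergence theorems require an exact maximization at each node, whereas the recommended implementation obtains consumption from a first order condition with a centered difference. We prove that the theorems do not extend to this implementation. For interest rates between zero and the discount rate, the bounded limits of its fixed points, as the steps vanish and the domain grows, are exactly the nondecreasing viscosity subsolutions. On fine grids with a large ratio $h/\Delta x$ of time step to space step, any interest rate below the discount rate is an exact discrete equilibrium, provided income is positive on the domain and asset demand lies inside it. On the half-line, with a nonnegative interest rate, spurious fixed points exist for every fixed ratio. For a positive interest rate and most large ratios, the iteration from a standard guess breaks down on fine grids within two policy evaluations.

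## 1 Introduction

This paper concerns the numerical solution of the Aiyagari–Bewley–Huggett model in the continuous-time form of Achdou, Han, Lasry, Lions and Moll [1]. An agent holds wealth $x\ge\underline x$, earns interest at rate $r$, and leaves the income state $y_j$, $j\in\{1,2\}$, at rate $\lambda_j$. With discount rate $\rho$ and utility $u(c)=c^{1-\gamma}/(1-\gamma)$, the value function $v$ is the constrained viscosity solution of the Hamilton–Jacobi–Bellman (HJB) system

$$\rho v_j=\sup_{c>0}\{u(c)+(rx+y_j-c)Dv_j\}+\lambda_j(v_{\bar\jmath}-v_j),\qquad \bar\jmath=3-j.\tag{1.1}$$

The optimal savings determine a stationary distribution through a Fokker–Planck–Kolmogorov (FPK) equation. In equilibrium, mean wealth equals the demand for assets $K^d(r)$. This demand is a constant in the Huggett model and is the firms' demand for capital in the Aiyagari model.

Camilli, Tang and Zhou [6] discretize the problem by a semi-Lagrangian (SL) scheme with steps $h$ and $\Delta x$. They prove that Howard's algorithm converges to the unique discrete solution [6, Theorem 4.6], and that this solution tends to $v$ when $h\sim\Delta x$ [6, Theorem 4.9]. Tang [12] has since extended the scheme to recursive utility and obtained a first order error estimate under a preference for late resolution of uncertainty. Achdou and Tang [2] have done the same for upwind differences.

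These results concern monotone schemes, in which consumption maximizes the discrete Bellman expression. The method singled out as the most effective in [6, Section 5.1] replaces the maximization by

$$c_{i,j}=\Big(\frac{V_{i+1,j}-V_{i-1,j}}{2\Delta x}\Big)^{-1/\gamma},\tag{1.2}$$

truncated by the state constraint. This rule is consistent but not monotone. We ask how much of the convergence theory can be extended to it.

Our main result identifies all bounded limits of its fixed points. For $0<r<\rho$ they are exactly the nondecreasing subsolutions of (1.1) (Theorem 4.4). Thus the subsolution inequality and monotonicity in $x$ are the only information that survives. An arbitrarily large error already occurs on a fixed interval, with bounded consumption and a large fixed ratio $h/\Delta x$. The equilibrium is lost as well. On fine grids with a large ratio, any $r<\rho$ belongs to an exact discrete equilibrium, as long as income is positive on the domain and $K^d(r)$ is interior to it. The wealth distribution can be prescribed approximately, subject only to its mean (Theorem 4.6).

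Reducing the time step is not a remedy. Spurious fixed points exist for every fixed ratio on the half-line grid of [6] when $r\ge0$, and for every small ratio on bounded grids (Theorem 4.7). In the opposite direction, concave fixed points do converge as the domain grows, if $r\ge0$ and consumption is bounded away from zero and locally bounded above (Proposition 4.2).

We also study the iteration itself. For $0<r<\rho$, most large ratios and fine grids, it cannot be continued beyond two policy evaluations from the standard guess $u(rx+y_j)/\rho$ (Theorem 5.1). For sufficiently negative $r$ and $\Delta x=o(h^{3/2})$, it has an attracting concave fixed point with the wrong limit (Proposition 5.2).

That non-monotone schemes can select a wrong solution is well known, see [11]. Hall, Smears, Süli and Wells [8] show that nonmatching quadratures can prevent policy iteration from converging. Rule (1.2) is a relative of the envelope condition method [10, 3], to which the usual contraction argument does not apply. We know of no earlier description of the possible limits of (1.2). Reaching a subsolution by mixing two slopes is an idea from the theory of differential inclusions [7]. What is new here is to solve the discrete equations exactly, using an odd-even oscillation that the centered difference does not see.

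We do not claim that the oscillating fixed points are attracting, or that the computations reported in [6] are wrong. On bounded grids, intermediate ratios remain open.

Section 2 approximates subsolutions by more regular ones, and Section 3 describes the scheme. Section 4 treats its fixed points, and Section 5 the iteration.

## 2 Constrained viscosity subsolutions: theoretical aspects

As in [6], we assume

$$\rho>0,\quad r<\rho,\quad \gamma>1,\quad \lambda_j>0,\quad 0<y_1<y_2,\quad \underline x\le0,\quad \rho\underline x+y_1>0.$$

We write $Y_j(x)=rx+y_j$. The computational domain is $[\underline x,X]$ with $Y_1(X)>0$, or the half-line ($X=\infty$) with $r\ge0$. For $w\in\mathbb R^2$ and $p\ge0$ let

$$E_j(w)=\rho w_j+\lambda_j(w_j-w_{\bar\jmath}),\qquad H_j(x,p)=Y_j(x)p-\frac{\gamma}{\gamma-1}p^{1-1/\gamma},$$

and let $H_j=+\infty$ for $p<0$. Then (1.1) reads $E_j(v)=H_j(x,Dv_j)$. On the domain, $H_j(x,p)\ge u(Y_j(x))$, with equality only for $p=u'(Y_j(x))$. The value $\hat w(x)$ of never saving is defined by $E_j(\hat w(x))=u(Y_j(x))$, $j=1,2$. It satisfies $u(Y_1)/\rho\le\hat w_j<0$.

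**Definition 2.1.** A continuous pair $w$ on $[\underline x,\infty)$ is a *subsolution* if $E_j(w(x_0))\le H_j(x_0,\chi'(x_0))$ whenever $\chi$ is smooth and $w_j-\chi$ has a local maximum at $x_0\ge\underline x$. It is a *supersolution* if the reverse inequality holds at local minima $x_0>\underline x$.

We use two results of [6]. A bounded subsolution lies below any bounded supersolution [6, Theorem 2.4]. There is a unique bounded pair $v$ which is both [6, Corollary 2.7 and Theorem 4.9]. Note that $0$ is a supersolution, and that $v-M$ is a subsolution for all $M\ge 0$. All sufficiently negative constants are subsolutions too.

For the rest of this section $X<\infty$.

**Definition 2.2.** A *profile* is a pair $\varphi$ of Lipschitz semiconvex functions on $[\underline x,X]$ whose right derivatives $\varphi_j'$ satisfy, for some positive $p_-,p_+,\sigma$:

- (P1) $p_-\le\varphi_j'\le p_+$;
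- (P2) $E_j(\varphi(x))+\sigma\le H_j(x,\varphi_j'(x))$ for all $x<X$;
- (P3) $\varphi_j'>u'(Y_j)$ near $\underline x$, and $\varphi_j'<u'(Y_j)$ near $X$;
- (P4) $\varphi(X)=\hat w(X)$.

Set $P_0=1+\max_{[\underline x,X]}u'(Y_1)$.

**Lemma 2.3.** *For every $R\in(\underline x,X)$ there are profiles $\psi$ which are arbitrarily negative on $[\underline x,R]$ and satisfy $E_j(\psi)<u(Y_j)$ there.*

*Proof.* Fix $\vartheta\in(r^+/\rho,1)$ and put $a_j=\vartheta u'(Y_j(X))$, so that $a_2<a_1$. Let $P\ge P_0$, and let $\delta$ be small, with $3\delta<X-R$. Let $\pi$ equal $P$ on $[\underline x,X-2\delta]$, $a_1$ on $[X-\delta,X-\delta^2]$ and $a_2$ at $X$, and be affine in between. Define $\psi_j(x)=\hat w_j(X)-\int_x^X\pi$. Then

$$e_j(x):=E_j(\psi(x))-u(Y_j(x))=-\int_x^X\big(\rho\pi-ru'(Y_j)\big).$$

For $j=2$ the integrand is positive, so $e_2<0$ on $[\underline x,X)$. At $X$ we have $e_2=0$ and $H_2(X,a_2)>u(Y_2(X))$.

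For $j=1$ the integrand is positive on $[\underline x,X-\delta^2]$. It is bounded below by a positive constant on $[X-\delta,X-\delta^2]$, and it is bounded on the remaining interval. Hence $e_1<0$ on $[\underline x,X-\delta]$ and $e_1\le C\delta^2$ on $[X-\delta,X]$. On the latter interval $\pi\le a_1$, so $H_1(x,\pi)-u(Y_1)$ exceeds a positive constant independent of $\delta$.

Thus $E_j(\psi)<H_j(x,\pi)$ on $[\underline x,X]$, and (P2) follows by continuity. The other properties are immediate. The choice of $\delta$ does not depend on $P$, and $\psi_j\to-\infty$ uniformly on $[\underline x,R]$ as $P\to\infty$. ∎

**Lemma 2.4.** *Let $w$ be a bounded nondecreasing subsolution, and let $d=\max_j(w_j(X)-\hat w_j(X))^+$. For $R\in(\underline x,X)$ and $\varepsilon>0$ there is a profile $\varphi$ with $|\varphi_j-(w_j-d)|\le\varepsilon$ on $[\underline x,R]$.*

*Proof.* Since $w-d$ is a subsolution, we may assume $d=0$. We use a shifted sup-convolution (cf. [4]):

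$$w^\tau_j(x)=\max_{z\ge\underline x}\Big\{w_j(z)-\frac{(z-x+\tau P_0)^2}{2\tau}\Big\}.$$

This function is semiconvex and Lipschitz on $[\underline x,X]$. Its right derivative is $p=(z-x+\tau P_0)/\tau$ for some maximizer $z$. Monotonicity of $w_j$ gives $p\ge0$, and $z\ge\underline x$ gives $p\ge P_0-(x-\underline x)/\tau$. By Definition 2.1, $E_j(w(z))\le H_j(z,p)$.

The function $w$ is uniformly continuous. Comparing $z$ with $\max(x-\tau P_0,\underline x)$ shows that $z-x\to0$ and $\tau p^2\to0$ uniformly as $\tau\to0$. Therefore $w^\tau\to w$ uniformly, and $H_j(z,p)-H_j(x,p)=r(z-x)p\to0$. It follows that

$$E_j(w^\tau(x))\le H_j(x,(w_j^\tau)'(x))+o(1).$$

Moreover $H_j(x,p+\tau)\ge H_j(x,p)-\frac{\gamma}{\gamma-1}\tau^{1-1/\gamma}$. So for small $\tau$ the pair $\tilde w=w^\tau+\tau(x-\underline x)-\varepsilon/2$ satisfies (P1), (P2) and the first half of (P3). It is within $\varepsilon$ of $w$, and $\tilde w_j(X)<\hat w_j(X)$.

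Take $\psi$ from Lemma 2.3 with $\psi_j<\tilde w_j$ on $[\underline x,R]$, and set $\varphi_j=\max(\tilde w_j,\psi_j)$. Then $\varphi=\tilde w$ on $[\underline x,R]$ and $\varphi=\psi$ near $X$. At each point, $\varphi_j$ has the value and right derivative of one of the two functions. Since $E_j$ is decreasing in the component $\bar\jmath$, (P2) is preserved. ∎

## 3 The semi-Lagrangian scheme

### 3.1 The discrete Hamilton–Jacobi–Bellman equation

Let $x_i=\underline x+i\Delta x$, with $x_N=X$ if $X<\infty$, and let $I$ denote piecewise linear interpolation. We put

$$\kappa=h/\Delta x,\qquad \beta_j=(1-\rho h)(1-\lambda_jh),\qquad E^h_j(w)=\rho w_j+(1-\rho h)\lambda_j(w_j-w_{\bar\jmath}).$$

The step $h$ is always small enough that $\beta_j\ge1/2$. A consumption $c_{i,j}>0$ is *admissible* if its *foot* $z_{i,j}=x_i+h(Y_j(x_i)-c_{i,j})$ lies in the domain. The policy evaluation step of [6], rearranged, is

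$$\mathcal R_{i,j}:=u(c_{i,j})+\beta_j\frac{I[V_j](z_{i,j})-V_{i,j}}{h}-E_j^h(V_i)=0,\tag{3.1}$$

where $V_i=(V_{i,1},V_{i,2})$. If both types stay at $x_i$, then $V_i=\hat w^h(x_i)$, where $\hat w^h=\hat w+O(h)$ solves $E^h_j(\hat w^h)=u(Y_j)$.

Let $\mathbf DV_{i,j}$ be the centered difference quotient at interior nodes, and the one-sided quotient at $i=0$ and $i=N$. The policy update is defined when $\mathbf DV>0$, by

$$c_{i,j}=\text{the admissible consumption nearest to }(\mathbf DV_{i,j})^{-1/\gamma}.\tag{3.2}$$

**Definition 3.1.** A *fixed point* is a pair $(V,c)$, with $V$ bounded and $\mathbf DV>0$, that satisfies (3.1) and (3.2) at every node.

**Remark 3.2.** In [6, Section 5.1] the interior quotient is printed with a second difference in the numerator, and the upper bound on $c$ with $i\Delta x-\underline x$ in place of $x_i-\underline x$. We read both as misprints. The quotient $\mathbf D$ and the admissible set used here are those of [12, (4.2) and (4.14)].

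### 3.2 The approximate equilibrium system

The dual scheme [6, (3.12)] for the FPK equation says that the nodal masses form an invariant probability of the following Markov chain. With probability $\lambda_jh$ the agent changes type and keeps the node. Otherwise the agent moves to an endpoint of the cell containing the foot, with the interpolation weights. Every invariant probability gives mass $\lambda_{\bar\jmath}/(\lambda_1+\lambda_2)$ to type $j$, so aggregate labor is fixed.

A *discrete equilibrium* consists of a rate $r$, a fixed point, and an invariant probability whose mean wealth is $K^d(r)$.

### 3.3 Rescaling at the borrowing limit

Suppose that both types stay at $x_0$. Set $W_{i,j}=(V_{i,j}-V_{0,j})/\Delta x$ and $z_{i,j}=x_i-k_{i,j}\Delta x$, and define

$$U_j(k)=\kappa\big[u(Y_j(\underline x)+k/\kappa)-u(Y_j(\underline x))\big].$$

We drop $j$, and take interpolation and differences of $W$ with unit step, so that $\mathbf DV=\mathbf DW$. Then

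$$\kappa\mathcal R_i=U(k_i+rih)-\beta\big(W_i-I[W](i-k_i)\big)-hE^h(W_i),\qquad u'(c_i)=U'(k_i+rih).\tag{3.3}$$

The function $U$ is increasing, strictly concave and bounded on $[0,\infty)$. Its derivative is strictly convex, and $\sum_{l\ge1}U'(l)<\infty$.

## 4 The convergence analysis

We use the Poincaré–Miranda theorem [9]. It states that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $k$, its $k$-th component has opposite signs on the two faces perpendicular to the $k$-th axis.

### 4.1 Limits of fixed points

In this subsection $r\ge0$. We consider a sequence of fixed points with $h\to0$, $\Delta x\to0$ and $X\to\infty$, where $X=\infty$ is allowed.

**Lemma 4.1.** *If $I[V]\to w$ locally uniformly, then $w$ is a nondecreasing subsolution.*

*Proof.* We adapt the argument of [5]. Fix $j$. Since $\mathbf DV>0$, the limit is nondecreasing. Also $\bar V_i:=\max_{l\le i}V_l$ equals $V_i$ or $V_{i-1}$, so $I[\bar V]\to w_j$ locally uniformly.

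Let $w_j-\chi$ have a local maximum at $x^*$, which we may take to be strict. Then $p=\chi'(x^*)\ge0$. Let $x_i$ maximize $\bar V-\chi$ over the nodes in a small neighborhood of $x^*$ on which $|\chi'-p|\le\delta$. Then $x_i\to x^*$. Choose $l\in\{i-1,i\}$ with $V_l=\bar V_i$, and let $z$ be the foot of node $l$. We have $z\le x_i+Ch$.

Suppose $p=0$. If $z\le x_i$, then $I[V](z)\le V_l$. Otherwise $I[V](z)-V_l\le I[\chi](z)-\chi(x_i)\le C\delta h$. As $u<0$, equation (3.1) gives $E^h_j(V_l)\le C\delta$, while $H_j(x^*,0)=0$.

Suppose $p>\delta>0$. Maximality forces $l=i$. Moreover $w_j(x)<w_j(x^*)$ for $x<x^*$. Hence $z\to x^*$, for otherwise $\mathcal R_{i,j}\to-\infty$ along a subsequence. Consequently

$$I[V](z)-V_i\le I[\chi](z)-\chi(x_i)=p'(z-x_i)\quad\text{with }|p'-p|\le\delta,$$

and (3.1) gives $E_j^h(V_i)\le H_j(x_i,\beta_jp')$.

In both cases we pass to the limit and then let $\delta\to0$. ∎

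**Proposition 4.2.** *Assume that each $I[V_j]$ is concave. Assume also that, uniformly along the sequence, $c$ is bounded away from zero and is bounded above on compact sets. Then $I[V]\to v$ locally uniformly.*

*Proof.* Since $V$ is the value of the policy $c$, we have $u(\inf c)/\rho\le V\le0$. The lower bound on $c_{0,j}$ bounds $\mathbf DV_{0,j}$. By concavity the interpolants are uniformly Lipschitz. Any limit $w$ of a subsequence is bounded and concave, and is a subsolution by Lemma 4.1.

If $w_j-\chi$ has a local minimum at $x^*>\underline x$, then $w_j$ is differentiable at $x^*$, with derivative $p=\chi'(x^*)$. Take nodes $x_i\to x^*$. Their feet tend to $x^*$, so the constraints are inactive. By concavity, both $u'(c_{i,j})=\mathbf DV_{i,j}$ and the slopes of $I[V_j]$ between $x_i$ and its foot tend to $p$. Then (3.1) gives $E_j(w(x^*))=H_j(x^*,p)$. Thus $w$ is also a supersolution, and $w=v$. ∎

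### 4.2 Every nondecreasing subsolution is a limit

**Proposition 4.3.** *Let $X<\infty$, let $\varphi$ be a profile and let $\varepsilon>0$. There are $\kappa_0,h_0,C>0$ such that, whenever $\kappa\ge\kappa_0$ and $h\le h_0$, there is a fixed point with $C^{-1}\le c\le C$ and $|V_{i,j}-\varphi_j(x_i)|\le\varepsilon$ for all $i,j$.*

*Proof.* Call node $i$ a *top* node if $N-i$ is even, and a *bottom* node otherwise. We shall make $V$ larger on the top nodes than on the bottom nodes. The residual then changes sign as a foot crosses a single cell. The two types are treated simultaneously, and we usually omit $j$.

*Step 1: constants.* Let $Y_-=\min Y_1$, $Y_+=\max Y_2$ and $M=1+\max_{j,x}|E_j(\varphi(x))|$. Choose $q\in(0,p_-)$ with

$$p_-(q^{-1/\gamma}-Y_+)>M,\tag{4.1}$$

and put $L=2+Y_++q^{-1/\gamma}$ and $\Gamma=p_+L+1$. Choose $Q\ge p_++1$ so large that

$$Q^{-1/\gamma}\le Y_-/2,\qquad Q^{-1}\le Y_-/4,\qquad u(Q^{-1/\gamma})+\Gamma+M<0.\tag{4.2}$$

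Since $|u(Q'^{-1/\gamma})|=o(Q')$ as $Q'\to\infty$, we can choose $Q'>Q$ such that $A=Q'/(2Q)$ satisfies

$$A\ge3+(p_++1)L,\qquad A>\Gamma+M+|u(Q'^{-1/\gamma})|,\qquad Q'Y_-/2>M+|u(Q^{-1/\gamma})|.\tag{4.3}$$

Finally let $C_0=(\rho+2\max_j\lambda_j)(X-\underline x)$. Choose $\eta\in(0,1)$ with $(C_0+L)\eta<\min(\sigma,1)/2$ and $\eta(X-\underline x)<\varepsilon$.

Below, $O(\cdot)$ may depend on these constants. The symbol $o(1)$ denotes a quantity tending to zero as $h\to0$ and $\kappa\to\infty$, uniformly in the nodes and in the unknowns. In particular $\Delta x=o(h)$.

*Step 2: the unknowns.* Introduce the layers

$$Z_0=[\underline x,\underline x+h/Q),\qquad Z_-=[\underline x,\underline x+Lh),\qquad Z_+=(X-Lh,X],$$

and the slopes

$$b=\begin{cases}Q&\text{on }Z_0,\\ \varphi'&\text{elsewhere,}\end{cases}\qquad\qquad t=\begin{cases}Q'&\text{on }Z_-,\\ q&\text{on }Z_+,\\ \varphi'+\eta&\text{elsewhere.}\end{cases}$$

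We assign a target marginal utility $m_i$ to each node $i<N$.

- At top nodes, $m_i=b(x_i)$.
- At bottom nodes in $Z_-\cup Z_+$, $m_i=t(x_i)$.
- At the other bottom nodes, $q<t(x_i)<Q$. We choose $m_i\in\{q,Q\}$ successively, so that the partial sums of $m_i-t(x_i)$ over these nodes stay in $[-Q,Q]$.

Put $s_i=Y(x_i)-m_i^{-1/\gamma}$ and $\bar z_i=x_i+hs_i$. Then $|s_i|\le L-2$. By (P3), (4.1) and (4.2), $s_i>0$ in $Z_-$ and $s_i<0$ in $Z_+$. Hence $\bar z_i$ lies in the domain. Let $J_i$ be a grid cell containing it.

The unknowns are the feet $z_i\in J_i$, $i<N$, of both types. The corresponding consumptions are admissible, and $c_i=m_i^{-1/\gamma}+O(1/\kappa)$. Define $V$ by

$$V_N=\hat w^h(X),\qquad V_1-V_0=\Delta x\,u'(c_0),\qquad V_{i+1}-V_{i-1}=2\Delta x\,u'(c_i)\quad(0<i<N).\tag{4.4}$$

These relations determine the top values downward from $N$, and then the bottom values upward. So $V$ depends continuously on the unknowns, and (3.2) holds for all $i<N$.

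*Step 3: the envelopes.* Let $T$ and $B$ interpolate the top and bottom values linearly, extended as constants to the ends of the domain. Both have Lipschitz constant $O(1)$. Semiconvexity of $\varphi$ implies that $b$ and $t$ have total variation $O(1)$. Summing (4.4), we obtain for all $x,z$

$$T(z)-T(x)=\int_x^zt+O\Big(\Delta x+\frac{|z-x|}{\kappa}\Big),\qquad B(z)-B(x)=\int_x^zb+O\Big(\Delta x+\frac{|z-x|}{\kappa}\Big).\tag{4.5}$$

In addition $T(\underline x)-B(\underline x)=O(\Delta x)$. For $x\notin Z_0$, the definitions and (4.3) give

$$\int_{\underline x}^x(t-b)\ge\eta(x-\underline x)+\big(2A-2-(p_++1)L\big)h\ge\eta(x-\underline x)+(A+1)h.$$

Therefore, for large $\kappa$,

$$T-B\ge Ah+\tfrac\eta2(x-\underline x)\ \text{ outside }Z_0,\qquad T-B\ge-o(h)\ \text{ on }Z_0.\tag{4.6}$$

By (4.5) and (P4), $T=\varphi-\eta(X-x)+o(1)$ and $B=\varphi-\eta(X-\underline x)+o(1)$. This gives $|V_i-\varphi(x_i)|\le\varepsilon$, and also

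$$|E^h(V_i)-E(\varphi(x_i))|\le C_0\eta+o(1),\qquad |E^h(V_i)|\le M.\tag{4.7}$$

We also record that

$$|B(z)-B(x)|\le(\Gamma+o(1))h\quad\text{if }|z-x|\le Lh.\tag{4.8}$$

*Step 4: signs of the residual.* Each cell $J_i$ has one top and one bottom endpoint. Denote the residual $\mathcal R_i$ on the two corresponding faces of the box by $\mathcal R^+$ and $\mathcal R^-$. On these faces, $I[V](z_i)$ equals $T(\bar z_i)+o(h)$ and $B(\bar z_i)+o(h)$ respectively. We claim that $\mathcal R^+>0>\mathcal R^-$. In each estimate below, $\beta=1+o(1)$ multiplies a bound of size $O(1)$.

(a) *Top nodes outside $Z_0$.* Here $m_i=\varphi'(x_i)$. If the segment from $x_i$ to $\bar z_i$ meets $Z_-$, then $s_i>0$ by (P3), and $t\ge\varphi'$ on $Z_-$. If it meets $Z_+$, then $s_i<0$, and $t\le\varphi'$ on $Z_+$. In all cases, by semiconvexity,

$$\int_{x_i}^{\bar z_i}t\ \ge\ \varphi(\bar z_i)-\varphi(x_i)-\eta Lh\ \ge\ h\big(m_is_i-\eta L-o(1)\big).$$

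Since $u(m_i^{-1/\gamma})+m_is_i=H(x_i,m_i)$, property (P2) and (4.7) yield

$$\mathcal R^+\ge\sigma-(C_0+L)\eta-o(1)>0.$$

By (4.6), (4.8) and (4.3), $\mathcal R^-\le\Gamma-A+M+o(1)<0$.

(b) *Top nodes in $Z_0$.* Here $m_i=Q$, $s_i\ge Y_-/2$ and $\bar z_i\in Z_-$. So

$$\mathcal R^+\ge u(Q^{-1/\gamma})+Q'Y_-/2-M-o(1)>0.$$

Since $V_i\ge B(x_i)-o(h)$, we also have

$$\mathcal R^-\le u(Q^{-1/\gamma})+\Gamma+M+o(1)<0.\tag{4.9}$$

(c) *Bottom nodes.* Either $m_i\in\{Q,Q'\}$ and $s_i\ge Y_-/2$, or $m_i=q$ and $x_i\notin Z_-$. In both cases $\bar z_i\notin Z_0$. Then (4.6) and (4.8) give

$$\mathcal R^+\ge u(Q'^{-1/\gamma})+A-\Gamma-M-o(1)>0.$$

If $m_i\in\{Q,Q'\}$, then (4.9) holds. If $m_i=q$, then $b\ge p_-$ and (4.1) give

$$\mathcal R^-\le-p_-(q^{-1/\gamma}-Y_+)+M+o(1)<0.$$

*Step 5: conclusion.* The Poincaré–Miranda theorem provides feet for which (3.1) holds at all nodes $i<N$, for both types. By (4.6), $\mathbf DV_N\ge A\kappa-O(1)>u'(Y(X))$. So (3.2) prescribes $c_N=Y(X)$, and (3.1) holds at $N$ by the choice of $V_N$. ∎

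We can now state the main result.

**Theorem 4.4.**

*(i) Let $X<\infty$, let $w$ be a bounded nondecreasing subsolution, and let $d=\max_j(w_j(X)-\hat w_j(X))^+$. For $R\in(\underline x,X)$ and $\varepsilon>0$ there are $\kappa_0,h_0,C$ such that, whenever $h/\Delta x\ge\kappa_0$ and $h\le h_0$, there is a fixed point with $C^{-1}\le c\le C$ and*

$$|I[V_j]-(w_j-d)|\le\varepsilon\quad\text{on }[\underline x,R],\qquad j=1,2.$$

*(ii) Let $0<r<\rho$. A bounded continuous pair on $[\underline x,\infty)$ is a locally uniform limit of fixed points, along some sequence with $h\to0$, $\Delta x\to0$ and $X\to\infty$, if and only if it is a nondecreasing subsolution.*

*Proof.* Part (i) follows from Lemma 2.4 and Proposition 4.3. In (ii), necessity is Lemma 4.1. For sufficiency, comparison gives $w\le0$. Hence $d\le|u(Y_1(X))|/\rho$, which tends to zero as $X\to\infty$. We apply (i) along a diagonal sequence. ∎

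**Remark 4.5.** Take for $w$ a very negative constant and keep $h/\Delta x=\kappa_0$. Then the error stays larger than any prescribed number as $h\to0$, in the regime $h\sim\Delta x$ of [6].

Uniqueness fails too. At each node outside $Z_-\cup Z_+$, the cell $J_i$ may be replaced by an adjacent one without affecting the proof. The strict signs put each foot in the interior of its cell, so different choices give different fixed points. For small $h$ there are at least $2^N$ of them.

### 4.3 Spurious equilibria

**Theorem 4.6.** *Let $r<\rho$ and $X<\infty$, with $Y_1(X)>0$ and $\underline x<K^d(r)<X$. Let $\mu$ be any probability measure on $[\underline x,X]$ with mean $K^d(r)$, and let $\varepsilon>0$. There are $\kappa_0,h_0$ such that, whenever $h/\Delta x\ge\kappa_0$ and $h\le h_0$, there is a discrete equilibrium with interest rate exactly $r$ whose wealth distribution is within $\varepsilon$ of $\mu$ in the 1-Wasserstein distance.*

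*Proof.* By approximation, we may assume that $\mu$ is carried by finitely many points of $(\underline x,X)$, and by at least two. Take $\varphi=\psi$ from Lemma 2.3, with $R$ to the right of these points. After decreasing $\sigma$, we have $E_j(\varphi(\xi))\le u(Y_j(\xi))-\sigma$ at each of them. We modify the proof of Proposition 4.3 so that the chain has a closed set of states near each such point $\xi$.

Put $\omega=Q^{-1/\gamma}/3$. Choose positive integers $l_j$ with $Y_j(\xi)-l_j\omega\in[\omega,2\omega]$, and an integer $\Lambda\ge\max_jl_j+q^{-1/\gamma}/\omega$. Let $n$ be an even integer nearest to $\omega\kappa$, and let $x_a$ be a bottom node nearest to $\xi$. Consider the cells

$$\mathcal C_l=[x_{a+ln},x_{a+ln+1}],\qquad 0\le l\le\Lambda.$$

For type $j$ at the endpoints of $\mathcal C_l$, we replace the cell $J_i$ as follows.

| Node | New cell | Consumption, up to $o(1)$ |
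|---|---|---|
| top | $\mathcal C_l$ | $Y_j(\xi)$ |
| bottom, $l+l_j\le\Lambda$ | $\mathcal C_{l+l_j}$ | $Y_j(\xi)-l_j\omega$ |
| bottom, $l+l_j>\Lambda$ | $\mathcal C_0$ | $Y_j(\xi)+l\omega$ |

Only $O(1)$ nodes are changed, and $u'(c_i)=O(1)$ at each of them. Hence (4.5)–(4.8) and the signs at all other nodes remain valid.

Consider a changed node. By (4.6), $(T-B)/h\to\infty$ near $\xi$. So the residual has the required sign when the foot is at the endpoint of opposite parity. At the endpoint of the same parity we have:

- in the first row, $\mathcal R^+\ge\sigma-C_0\eta-o(1)>0$;
- in the second row, (4.9), because $c_i<Q^{-1/\gamma}$;
- in the third row, $\mathcal R^-\le-p_-l\omega+M+o(1)<0$, because $l\omega\ge q^{-1/\gamma}$.

We obtain a fixed point as before. The endpoints of the cells $\mathcal C_l$, taken with both types, form a finite closed set for the chain. This set carries an invariant probability $\nu_\xi$, supported within $O(h)$ of $\xi$.

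The mixture $\sum_\xi\mu(\{\xi\})\nu_\xi$ is invariant and has mean $K^d(r)+O(h)$. There are points $\xi$ on both sides of $K^d(r)$. A change of order $h$ in the weights therefore makes the mean exactly $K^d(r)$. ∎

The invariant probability of these policies is not unique, and the proof makes use of this.

### 4.4 Arbitrary ratios of the steps

The constant pair $\hat w(\underline x)$ differs from $v$. Indeed $E_j(\hat w(\underline x))<0=H_j(x,0)$, so it is not a supersolution.

**Theorem 4.7.** *Fix $\kappa>0$ and let $h=\kappa\Delta x$. Assume one of the following:*

*(i) $X=\infty$ and $r\ge0$;*

*(ii) $X<\infty$ and $U_j(1)>2\sum_{l\ge1}U_j'(l)$ for $j=1,2$, which holds for all sufficiently small $\kappa$.*

*Then for all small $\Delta x$ there is a fixed point with $\sup_{i,j}|V_{i,j}-\hat w_j(\underline x)|\le C\Delta x$.*

*Proof.* Put $P=U(1)$, $p_0=U'(0)$ and $\Sigma=2\sum_{l\ge1}U'(l)$. As $\kappa\to0$ we have $P\sim\kappa|u(Y(\underline x))|$ and $\Sigma=O(\kappa^\gamma)$. This proves the assertion about small $\kappa$ in (ii).

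We let both types stay at $x_0$ and construct a bounded $W$ using (3.3). Write $p_i=W_i-W_{i-1}$.

*Step 1: the first nodes.* For $p\in[P,p_0)$, let $k(p)\in(0,1]$ solve $U(k)=kp$, and set $f(p)=2U'(k(p))-p$. The function $f$ is continuous, $f(p)<p$, and $f(p)\to p_0$ as $p\to p_0$. If $h=0$ and $p_i\in(P,p_0)$, the equations at node $i$ are satisfied by $k_i=k(p_i)$ and $p_{i+1}=f(p_i)$.

Choose a compact interval $J\subset(P,p_0)$ on which $f<P$. In case (i), a single point near $P$ suffices. In case (ii) we have $f(P)=2U'(1)-P<2U'(1)-\Sigma$. So we can take $J=[\alpha,\alpha']$ with

$$f(\alpha)<2U'(1)-\Sigma,\qquad f(\alpha')>\Sigma.\tag{4.10}$$

Fix an integer $a$ with $(a-1)P>U(\infty)+1$ for both types. By the intermediate value theorem, every compact subinterval of $(P,p_0)$ is the image under $f$ of another one, with endpoints going to endpoints. Hence there is an interval $J'$ that the $(a-1)$-th iterate of $f$ maps onto $J$, endpoints to endpoints, with all intermediate images in $(P,p_0)$.

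Take $p_1\in J'$. Then $0<p_1<p_0$, so (3.2) holds at node $0$. The roots $k(p)$ are simple, because $U'(k(p))<p$. For small $h$ we can therefore solve (3.1) and (3.2) successively at the nodes $1,\dots,a$. The solution depends continuously on the two initial slopes, and converges uniformly to the one for $h=0$. In particular $P-p_{a+1}$ is bounded below by a positive constant.

*Step 2: the remaining nodes.* For $i>a$ we look for feet $i-k_i\in[0,a]$. Set $m_l=u'(c_{a+l})$ and $W_{a+l+1}=W_{a+l-1}+2m_l$. Since $k_{a+l}\ge l$,

$$0<m_l\le(1+Ch)U'(l).$$

Thus $W$ is bounded, uniformly in $i$, $h$ and the feet.

Let $i=a+n$. Then

$$W_i-W_a=\begin{cases}2(m_1+m_3+\dots+m_{n-1}),&n\text{ even},\\ p_{a+1}+2(m_2+m_4+\dots+m_{n-1}),&n\text{ odd}.\end{cases}$$

Strict convexity of $U'$ gives $2U'(l)<U(l+1)-U(l-1)$. Hence

$$W_i-W_a\le U(n)-\min\{U(2)-2U'(1),\,P-p_{a+1}\}+Ch.$$

Also $U(n+rih)\ge U(n)-Ch$. By (3.3), $\mathcal R_i>0$ when the foot of node $i$ is $a$.

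On the other hand $W_i\ge W_{a-1}>U(\infty)+1$. So $\mathcal R_i<0$ when the foot is $0$. Both signs hold below one threshold for $h$, independent of $i$.

*Step 3: conclusion.* In case (i), we choose the feet successively by the intermediate value theorem. In case (ii) we must also have $\mathbf DW_N=m_{N-a}$, which is equivalent to

$$p_{a+1}=2m_1-2m_2+\dots+(-1)^{N-a-1}m_{N-a}.\tag{4.11}$$

The right side lies between $2U'(1)-\Sigma-Ch$ and $\Sigma+Ch$. By (4.10), the difference of the two sides has opposite signs at the two ends of $J'$. We apply the Poincaré–Miranda theorem to the two initial slopes and the feet of the nodes $a<i\le N$.

In both cases $V=\hat w^h(\underline x)+\Delta x\,W$ is the required fixed point. ∎

Consumption is of order $(x-\underline x)/h$ in these solutions. We do not know whether bounded consumption together with a small ratio forces convergence when concavity is not assumed.

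## 5 Analysis of the Howard iteration

In this section $X<\infty$. Given $V^0$, the algorithm computes $c^{n+1}$ from $V^n$ by (3.2), and then $V^{n+1}$ from $c^{n+1}$ by (3.1).

### 5.1 Breakdown from a smooth initial guess

Let $V^0_{i,j}=g_j(x_i)$, where $g_j\in C^1$, $g_j'>0$ and $g_j'(\underline x)<u'(Y_j(\underline x))$ for both types. For $0<r<\rho$ this includes $g_j=u(Y_j)/\rho$, the guess suggested in the numerical appendix of [1]. Put $\bar s_j=g_j'(\underline x)^{-1/\gamma}-Y_j(\underline x)>0$.

**Theorem 5.1.** *There is $\theta^*\in(0,1)$ with the following property. For each $\delta>0$ there is $\kappa_0$ such that, if $\kappa\ge\kappa_0$ and the fractional part of $\kappa\bar s_1$ is at distance at least $\delta$ from $\{0,\theta^*,1\}$, then for all sufficiently small $\Delta x$, with $h=\kappa\Delta x$, the condition $\mathbf DV>0$ fails for $V^1$ or for $V^2$.*

In particular, the iteration breaks down on fine grids for a set of ratios of asymptotic density one.

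*Proof.* Write $\bar k=\kappa\bar s_1=n+\theta$, with $n$ an integer and $\theta\in[0,1)$. Assume that $c^2$ is defined. We first let $\Delta x\to0$ with $\kappa$ fixed and large.

Suppose a policy keeps both types at $x_0$, and that $k_i$ converges to a number in $(0,i]$ at the nodes $1\le i\le n+4$. On these nodes (3.3) is a closed linear system. Its limit is

$$W_i=U(k_i)+I[W](i-k_i),\qquad W_0=0.\tag{5.1}$$

This system is triangular with nonzero diagonal, so $W$ converges to its solution. The same applies on the nodes $i\le n+3$.

The policy $c^1$ is of this kind, with $k_{i,j}\to\min(i,\kappa\bar s_j)$. When $\kappa\bar s_j\ge1$, induction in (5.1) shows that all slopes of the limit lie in $(0,U'(0))$. So $c^2$ is of this kind too, on the nodes $i\le n+3$.

It remains to study the two limit systems for type 1 as $\kappa\to\infty$. Write $U(k)=\kappa\,\mathcal U(k/\kappa)$, $a=\mathcal U'(0)$ and $b=\mathcal U'(\bar s_1)$. On the relevant range, $|U''|$ is of order $1/\kappa$ and $U'''=O(\kappa^{-2})$.

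*First evaluation.* We have $W_i=U(i)$ for $i\le n$, and $W_i=U(\bar k)+I[U](i-\bar k)$ for $n<i\le n+4$. Therefore

$$\begin{aligned}
\mathbf DW_i&=U'(i)+O(\kappa^{-2}),&&1\le i<n,\\
\mathbf DW_n&=\tfrac12\big((1-\theta)a+(1+\theta)b\big)+O(\kappa^{-1}),\\
\mathbf DW_{n+1}&=\tfrac12\big((2-\theta)a+\theta b\big)+O(\kappa^{-1}),\\
\mathbf DW_i&=U'(i-\bar k)+O(\kappa^{-2}),&&i=n+2,\ n+3.
\end{aligned}$$

Let $t_0(\theta)$ and $t_1(\theta)$ be the points where $\mathcal U'$ equals the leading terms in the second and third lines. For $0<\theta<1$ we have $0<t_1<t_0<\bar s_1$. The sum $t_0+t_1$ is strictly increasing. It is less than $\bar s_1$ at $\theta=0$ and greater than $\bar s_1$ at $\theta=1$. Define $\theta^*$ by $t_0+t_1=\bar s_1$.

*Second evaluation.* Under the updated policy, the nodes $i<n$ have feet $O(1/\kappa)$. The nodes $n$ and $n+1$ have $k_n=\kappa t_0+O(1)$ and $k_{n+1}=\kappa t_1+O(1)$, so their feet lie in $[1,n-1]$. The nodes $n+2$ and $n+3$ have feet $\bar k+O(1/\kappa)\in(n,n+1)$.

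Let $\tilde W$ solve (5.1) for this policy, and put $G(t)=\mathcal U(t)+\mathcal U(\bar s_1-t)$. We find successively

$$\tilde W_i=U(i)+O(1/\kappa)\quad(i<n),\qquad \tilde W_n=\kappa G(t_0)+O(1),\qquad \tilde W_{n+1}=\kappa G(t_1)+O(1),$$

$$\tilde W_i=(1-\theta)\tilde W_n+\theta\tilde W_{n+1}+O(1)\qquad(i=n+2,\ n+3).$$

Consequently

$$2\mathbf D\tilde W_{n+1}=\kappa\theta\big(G(t_1)-G(t_0)\big)+O(1),\qquad 2\mathbf D\tilde W_{n+2}=-\kappa(1-\theta)\big(G(t_1)-G(t_0)\big)+O(1).$$

The function $G$ is strictly concave and symmetric about $\bar s_1/2$. So $G(t_1)=G(t_0)$ only for $\theta=\theta^*$. Under the assumption on $\theta$, one of the two differences is negative for large $\kappa$. The corresponding entry of $\mathbf DV^2$ is then negative for small $\Delta x$. ∎

### 5.2 An attracting spurious fixed point

**Proposition 5.2.** *Assume $r<-\max\{\lambda_1,\lambda_2(y_2/y_1)^\gamma\}$, and let $h\to0$ with $\Delta x=o(h^{3/2})$. For small $h$, the policy $c$ with all feet at $\underline x$ gives a fixed point. Its value is increasing and concave, and equals $\hat w(\underline x)+O(h)$. Every admissible policy sufficiently close to $c$ is mapped exactly to $c$ by one iteration.*

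*Proof.* The policy is $c_{i,j}=Y_j(\underline x)+(1+rh)(x_i-\underline x)/h$, the largest admissible one. With $\ell_j=(1-\rho h)\lambda_j$, equation (3.1) gives $V_0=\hat w^h(\underline x)$ and

$$V_{i,j}-V_{0,j}=h\,\frac{u(c_{i,j})-u(c_{0,j})+\ell_jh\big(u(c_{i,\bar\jmath})-u(c_{0,\bar\jmath})\big)}{1-\ell_1\ell_2h^2}.$$

This is increasing, concave and $O(h)$.

Neighboring consumptions differ by at most $1/\kappa$. Hence

$$\mathbf D(hu(c))_{i,j}\le(1+rh)\,u'(c_{i,j})\,(1+C\kappa^{-2}+C\Delta x).$$

Here the term $\kappa^{-2}$ comes from the centered quotient. The term $\Delta x$ comes from node $N$, where $c$ is of order $1/h$. Both terms are $o(h)$.

Since $r\underline x\ge0$, we have $u'(c_{i,\bar\jmath})\le\Theta_ju'(c_{i,j})$, with $\Theta_1=1$ and $\Theta_2=(y_2/y_1)^\gamma$. Therefore

$$0<\mathbf DV_{i,j}\le u'(c_{i,j})\big(1+h(r+\lambda_j\Theta_j)+o(h)\big)<u'(c_{i,j}).$$

So (3.2) returns the largest admissible consumption at every node. The inequalities are strict, and the value depends continuously on the policy. The same conclusion therefore holds for all nearby admissible policies. ∎
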